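# On the sampling information used by scaled process priors: none, the number of features, or all of it

Claude

*Autonomous unpublished manuscript*

**Abstract.** A "sufficientness" postulate identifies a prior by naming the part of the sample that its predictions use. Two such postulates are known for Scaled Process (SP) priors in feature sampling. Under the Beta process, the prediction of new features uses only the sample size. Under the stable SP, it also uses the number of distinct features. We ask which other statistics can play this role, and we show that there are none short of the whole frequency spectrum. If the scaling variable has full support and the Lévy intensity is not stable, then any two different spectra give different predictions at all large sample sizes. No smoothness or regular variation is assumed. We deduce a theorem of Koopman–Pitman–Darmois type. We also characterize the SP priors for which, at one prescribed sample size, the numbers of features and of occurrences are sufficient.

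## 1 Introduction

The law of an exchangeable sequence can be specified by a prior or by a rule of prediction. Johnson (1932) showed that one may go a long way towards determining the prior by saying only which statistics the rule may use. In species sampling, postulates of this kind lead to the Dirichlet process, the Pitman–Yor process and Gibbs-type priors; see Bacallado et al. (2017) and references therein.

In feature sampling, each individual displays a finite set of features. A sample of size $n$ is summarized by its *frequency spectrum* $(K_{n,1},\dots,K_{n,n})$, where $K_{n,m}$ counts the features displayed by exactly $m$ individuals. The number of distinct features is $K_n=\sum_m K_{n,m}$.

Camerlenghi and Favaro (2021) studied Johnson's problem for the SP priors of James et al. (2015). These are built from a Lévy intensity $\lambda$ and a scaling variable $\Psi_1$, whose posterior governs the prediction of new features. Under regularity assumptions, that posterior depends only on $n$ exactly when $\lambda(s)\propto s^{-1}$ on the support of $\Psi_1$. It depends only on $(n,K_n)$ exactly when $\lambda$ is stable, a result due to Camerlenghi et al. (2024). Beraha et al. (2025, Theorem 4) then treated the same two postulates for general priors, obtaining Poisson processes for the first and mixed Poisson or mixed binomial processes for the second. Battiston et al. (2018) give a related characterization through product forms.

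These results concern one end of the range of possible postulates. At the other end, an SP prior may use the whole spectrum. In this paper we ask what lies in between. Is there an SP prior that predicts from $K_n$ and the number of singletons, in the manner of Good and Turing? Is there one that uses the first ten counts, or the largest frequency, or the total number of occurrences $T_n=\sum_m mK_{n,m}$?

We answer the question for all statistics at once. If an SP prior treats even one pair of different spectra alike at all sample sizes, then it is a Beta process or a stable SP. When $\Psi_1$ has full support, infinitely many sample sizes are enough. The conclusion persists for statistics that change with $n$, provided that their dimension stays bounded. In this form the result is a counterpart of the work of Dynkin (1951) and Ferguson (1962) on scale families with sufficient statistics of fixed dimension.

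The earlier proofs for SP priors turn the postulate into a differential equation, and we start from the same idea. There the equation is of first order and can be solved. For a general statistic it is nonlinear and of arbitrary order, and at a single sample size it does have solutions that are not powers. We therefore continue the sample size to a real variable, and lower it until the likelihood factors change sign.

Section 2 recalls SP priors and says what it means for two samples to give the same prediction. Section 3 develops the continuation in the sample size. Section 4 contains the characterizations, and Section 5 discusses their scope.

## 2 Features-sampling models with SP priors

### 2.1 SP priors

Let $\tilde\mu=\sum_{i\ge1}\tilde p_i\delta_{\tilde w_i}$ be a random measure on a Polish space $\mathbb W$. Its weights lie in $(0,1)$, and its labels are i.i.d. from a non-atomic law $P$, independently of the weights. Given $\tilde\mu$, the observations $Z_1,Z_2,\dots$ are independent Bernoulli processes: $Z_j$ displays each $\tilde w_i$ independently with probability $\tilde p_i$. We write $\mathbf Z_n=(Z_1,\dots,Z_n)$, and $Y_j$ for the number of features first displayed by $Z_j$.

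Throughout, $\lambda\ge 0$ is a measurable function on $(0,\infty)$ with

$$\int_0^\infty \min\{s,1\}\lambda(s)\,ds<\infty,\qquad \int_0^1\lambda(s)\,ds=\infty. \tag{1}$$

The second condition says that a completely random measure (CRM) with intensity $\lambda$ has infinitely many jumps. An SP is obtained by dividing the remaining jumps by the largest one, and then changing the law of the largest jump. Equivalently, given $\Psi_1=a$, the measure $\tilde\mu$ is a CRM with intensity $a\lambda(as)\mathbb 1_{(0,1)}(s)\,ds\,P(dw)$ (James et al., 2015).

We assume that $\Psi_1$ has a density $f_{\Psi_1}$ that is positive on $(0,r)$ and zero elsewhere, with $0<r\le\infty$. This covers both settings of Camerlenghi and Favaro (2021). Put

$$I_{n,m}(a)=\int_0^1 s^m(1-s)^{n-m}a\lambda(as)\,ds\quad(1\le m\le n),\qquad \phi_i=I_{i,1}.$$

These functions are positive and continuous.

Given $\Psi_1=a$, the marking theorem for Poisson processes shows that the $K_{n,m}$ are independent Poisson variables with means $\binom nm I_{n,m}(a)$. It also shows that $Y_{n+1},Y_{n+2},\dots$ are independent of $\mathbf Z_n$ and of one another, and Poisson with means $\phi_{n+1}(a),\phi_{n+2}(a),\dots$.

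A *spectrum* is a finitely supported sequence $\mathbf k=(k_1,k_2,\dots)$ of nonnegative integers. Every spectrum supported in $\{1,\dots,n\}$ has positive probability at sample size $n$. It yields the posterior density

$$f_{\Psi_1\mid \mathbf Z_n}(a)\propto f_{\Psi_1}(a)\,e^{-\sum_{i=1}^n\phi_i(a)}\prod_{m=1}^n I_{n,m}(a)^{k_m}; \tag{2}$$

see also Camerlenghi et al. (2024, Proposition 2).

We say that $\lambda$ is *of power type* if $\lambda(s)=Cs^{-1-\sigma}$ almost everywhere on $(0,r)$. By (1), this requires $\sigma\in[0,1)$, and $\sigma>0$ if $r=\infty$. The case $\sigma=0$ gives the Beta process with unit concentration, and $\sigma>0$ gives a stable SP. In both cases

$$I_{n,m}(a)=C\,B(m-\sigma,n-m+1)\,a^{-\sigma}. \tag{3}$$

### 2.2 Sampling information

The known postulates for SP priors are stated for the posterior of $\Psi_1$. The next proposition shows that they can equally be stated for observable quantities.

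**Proposition 2.1.** *For two spectra $\mathbf k,\mathbf k'$ at sample size $n$, the following are equivalent:*

*(a) they give the same posterior for $\Psi_1$;*

*(b) they give the same conditional law for $(Y_{n+1},Y_{n+2},\dots)$;*

*(c) $\sum_m(k_m-k'_m)\log I_{n,m}$ is constant on $(0,r)$.*

*If $s\lambda(s)$ is monotone on $(0,r)$, then $Y_{n+1}$ alone may be used in (b).*

*Proof.* By (2), (a) and (c) are equivalent, and clearly (a) implies (b).

Assume (b). The joint generating functions of the $Y_{n+i}$ are the Laplace transforms of the finite-dimensional marginals of $\Phi=(\phi_{n+i}(\Psi_1))_{i\ge1}$. So $\Phi$ has the same law under the two posteriors. Expanding $(1-s)^{-m}$ gives

$$I_{n,m}(a)=\sum_{l\ge0}\binom{m+l-1}{l}\int_0^1s^{m+l}(1-s)^n a\lambda(as)\,ds,$$

and each integral is a fixed finite linear combination of the $\phi_{n+i}(a)$. Hence the ratio of the two posterior densities is a measurable function of $\Phi$. Since the two laws of $\Phi$ agree, the ratio equals one almost surely.

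If $s\lambda(s)$ is monotone, then $\phi_{n+1}(a)=\phi_{n+1}(a')$ forces $a\lambda(as)=a'\lambda(a's)$ for almost every $s\in(0,1)$. Each $I_{n,m}$ is then a monotone function of $\phi_{n+1}$, and the same argument applies with $\Phi=\phi_{n+1}(\Psi_1)$. $\square$

**Definition 2.1.** A function $S$ of the spectrum is *sufficient at $n$* if any two spectra supported in $\{1,\dots,n\}$ with the same value of $S$ satisfy (a)–(c).

**Definition 2.2.** If $r=\infty$, a set $\mathcal N$ of sample sizes is *negligible* when it is finite. If $r<\infty$, it is negligible when $\sum_{n\in\mathcal N}1/n<\infty$.

## 3 A real sample size

### 3.1 Fractional integrals

We use the Riemann–Liouville operators $J^\alpha$, $\alpha\in\mathbb C$, given by convolution with the distribution $x_+^{\alpha-1}/\Gamma(\alpha)$. On distributions supported in $[0,\infty)$ they satisfy $J^\alpha J^\beta=J^{\alpha+\beta}$, and $J^{-l}$ is the $l$th derivative for $l=0,1,\dots$ (Gel'fand and Shilov, 1964, Chapter I). The restriction of $J^\alpha\mu$ to $(-\infty,R)$ depends only on that of $\mu$.

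Let $\mu$ be a locally finite measure on $[0,R)$ with a smooth density $h$ on $(x_0,R)$. For $x_0<a_1<a<R$ and an integer $p\ge0$ with $\operatorname{Re}\alpha>-p$, integration by parts gives

$$J^\alpha\mu(a)=\int_{[0,a_1]}\frac{(a-x)^{\alpha-1}}{\Gamma(\alpha)}\,\mu(dx)+\sum_{l=0}^{p-1}h^{(l)}(a_1)\frac{(a-a_1)^{\alpha+l}}{\Gamma(\alpha+l+1)}+\int_{a_1}^a\frac{(a-x)^{\alpha+p-1}}{\Gamma(\alpha+p)}h^{(p)}(x)\,dx. \tag{4}$$

Two facts follow from (4).

* The function $J^\alpha\mu(a)$ is entire in $\alpha$. It is jointly analytic on $\mathbb C\times(x_0,R)$ if $h$ is real analytic.
* If $\mu_i\to\mu$ vaguely on $[0,R)$ and the densities converge in $C^\infty_{\rm loc}(x_0,R)$, then $J^\alpha\mu_i(a)\to J^\alpha\mu(a)$ locally uniformly on $\mathbb C\times(x_0,R)$.

**Lemma 3.1.** *Let $\mu\ne0$ be as above and supported in $[x_0,R)$. Suppose that, on $(x_0,R)$, we have $J^{\alpha_0}\mu=0$ for a real $\alpha_0$ and $J^\alpha\mu\ge0$ for all $\alpha\ge\alpha_0$. Then there is $\beta>0$ such that*

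$$J^\alpha\mu(a)=\beta\,\frac{(a-x_0)^{\alpha-\alpha_0-1}}{\Gamma(\alpha-\alpha_0)},\qquad \alpha\in\mathbb R,\ a\in(x_0,R).$$

*Proof.* The distribution $J^{\alpha_0}\mu$ is nonzero and supported at $x_0$. So it equals $\sum_{l=0}^p\beta_l\delta_{x_0}^{(l)}$ with $\beta_p\neq0$, and

$$J^\alpha\mu(a)=\sum_{l=0}^p\beta_l\frac{(a-x_0)^{\alpha-\alpha_0-l-1}}{\Gamma(\alpha-\alpha_0-l)}.$$

At $\alpha=\alpha_0+p\pm\frac12$ the last term dominates as $a\downarrow x_0$, and it has opposite signs at these two values. Hence $p=0$ and $\beta_0>0$. $\square$

### 3.2 Continuation of the likelihood factors

For $m\ge1$ define

$$F_m(z,a)=a^{-z}J^{z-m+1}(x^m\lambda)(a).$$

For $\operatorname{Re} z\ge m$ this is

$$F_m(z,a)=\frac1{\Gamma(z-m+1)}\int_0^1s^m(1-s)^{z-m}a\lambda(as)\,ds, \tag{5}$$

so that $F_m(n,\cdot)=I_{n,m}/(n-m)!$. Write $D=a\,\partial/\partial a$. For $z\ge m+1$, substituting $x=as$ and differentiating gives

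$$DF_m=F_{m+1}-mF_m,\qquad\text{that is,}\qquad \partial_a(a^mF_m)=a^{m-1}F_{m+1}. \tag{6}$$

The coefficients of this recursion do not involve $z$.

**Lemma 3.2.** *If $1,\log I_{n,1},\dots,\log I_{n,n}$ are linearly dependent on $(0,r)$ for some $n$, then $\lambda$ agrees almost everywhere on $(0,r)$ with a real analytic function.*

*Proof.* Solving the relation for its highest index $M$ gives $F_M=C\prod_{m<M}F_m^{\gamma_m}$ at $z=n$. If $M=1$, then $F_1(n,\cdot)$ is constant. Otherwise (6) becomes a closed analytic system of differential equations for the positive functions $F_1,\dots,F_{M-1}$. In either case $a^nF_1(n,a)$ is analytic, and it is an $n$-fold primitive of $a\lambda(a)$. $\square$

When $\lambda$ is analytic on $(0,r)$, each $F_m$ is analytic on $\mathbb C\times(0,r)$ and (6) holds for all $z$. Moreover, (5) holds for $z>m-1$, so that $F_m(z,\cdot)>0$ there.

The next lemma carries identities from integer sample sizes to real ones.

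**Lemma 3.3.** *Let $\lambda$ be analytic on $(0,r)$, and let $Q$ be a homogeneous polynomial of degree $d\geq1$ in $\ell$ variables. If*

$$Q\big(F_1(z,a),\dots,F_\ell(z,a)\big)=0,\qquad a\in(0,r), \tag{7}$$

*for all $z$ in a non-negligible set $\mathcal N$ of sample sizes, then (7) holds for all $z\in\mathbb C$.*

*Proof.* Suppose first that $r<\infty$. For fixed $a$, multiply the left side of (7) by $z^{-d\ell}\Gamma(z+1)^d$. By (5), the result is bounded and holomorphic on $\operatorname{Re}z>\ell$. Its zeros violate the Blaschke condition, since $\sum_{\mathcal N}1/n=\infty$. So it vanishes identically.

Now let $r=\infty$, so that $\mathcal N$ is only known to be infinite.

*Step 1: a Laplace transform.* For real $\eta$, put

$$y(\eta,x)=\int_0^x\frac{du}{1-\eta u}.$$

This maps $\{x\ge0:\eta x<1\}$ onto $[0,\infty)$, with the analytic inverse $x(\eta,y)=(1-e^{-\eta y})/\eta$. Let $\omega_{m,\eta}$ be the image of $x^m(1-\eta x)^{-m}\lambda(x)\,dx$ under this map. For $\eta>0$ and $b>\ell\eta$, set $a=1/\eta$ and $z=b/\eta$. Then (5) reads

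$$\Gamma(z+1)F_m(z,a)=b(b-\eta)\cdots\big(b-(m-1)\eta\big)\int e^{-by}\,\omega_{m,\eta}(dy).$$

It follows that

$$b^{-d\ell-1}\,\Gamma(z+1)^d\,Q(F_1,\dots,F_\ell)=\int_0^\infty e^{-by}H(\eta,y)\,dy, \tag{8}$$

where $H$ is a finite linear combination of functions

$$\eta^{\,i}\int_{[0,y]}(y-u)^{l}\,(\omega_{m_1,\eta}*\cdots*\omega_{m_d,\eta})(du),\qquad i,l\ge0 .$$

*Step 2: $H$ is analytic on $\mathbb R\times(0,\infty)$.* Call a family $(\omega_\eta)_{\eta\in\mathbb R}$ of measures on $[0,\infty)$ *regular* if it has the following property. Whenever $Y_0>0$ and $\varphi(y,\xi)$ is analytic near $[0,Y_0]\times\{\xi_0\}$, where $\xi$ is a parameter of any finite dimension, the map

$$(\eta,Y,\xi)\mapsto\int_{[0,Y]}\varphi(y,\xi)\,\omega_\eta(dy)$$

is analytic near $(\eta_0,Y_0,\xi_0)$ for every $\eta_0$.

The family $\omega_{m,\eta}$ is regular. To see this, write the integral in the variable $x$ and split it at $x_1=x(\eta_0,Y_0)>0$. The first part integrates an analytic function against the fixed finite measure $x\lambda(x)\,dx$ on $[0,x_1]$. The second part runs from $x_1$ to $x(\eta,Y)$, where $\lambda$ itself is analytic.

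The convolution of two regular families $\omega,\omega'$ is regular. For $Y$ near $Y_0$, split $\{u+w\le Y\}$ into

$$\{u\le Y_0/2,\ w\le Y-u\}\qquad\text{and}\qquad\{w\le Y-Y_0/2,\ Y_0/2<u\le Y-w\}.$$

Integrate $\varphi(u+w,\xi)\,\omega_\eta(du)\,\omega'_\eta(dw)$ first in $w$ on the first set, and first in $u$ on the second. The limits $Y-u$, $Y-w$ and $Y_0/2$ stay away from zero. So each inner integral is analytic in $(\eta,Y,\xi)$ and the remaining variable. Regularity then applies to the outer integral, with $(\eta,Y,\xi)$ as parameter. This proves the claim about $H$.

*Step 3: all $\eta$-derivatives of $H$ vanish at $\eta=0$.* Let $\varphi$ be smooth on $[0,\infty)$, with every derivative $O(e^{-by})$ for some $b>0$. For small $\eta\ge0$, the integral $\int\varphi(y)H(\eta,y)\,dy$ is a linear combination of terms

$$\eta^{\,i}\int\varphi\Big(u+\sum_{j=1}^d y_j\Big)\,u^{l}\,du\prod_{j=1}^d \frac{x_j^{m_j}\lambda(x_j)\,dx_j}{(1-\eta x_j)^{m_j}},\qquad y_j=y(\eta,x_j),$$

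taken over $u>0$ and $0<x_j<1/\eta$. We have

$$(1-\eta x)^{-1}=e^{\eta y},\qquad y\ge x,\qquad 0\le\partial_\eta^p y\le p!\,x^{p+1}e^{(p+1)\eta y}.$$

Fix $p$. For $\eta$ small enough, the $\eta$-derivatives of the integrand up to order $p$ are therefore bounded by a polynomial in $(u,x_1,\dots,x_d)$ times

$$e^{-b(u+\sum_j y_j)/2}\prod_jx_j\lambda(x_j).$$

This bound tends to zero as any $\eta x_j\uparrow1$. By (1) and $y_j\ge x_j$, it has an integrable majorant independent of $\eta$. Hence the integral is $C^p$ on some interval $[0,\eta_p]$.

Its $p$th derivative at $0$, denoted by $\Lambda_p(\varphi)$, is a finite sum of terms

$$\int\varphi^{(i)}\Big(u+\sum_jx_j\Big)\,\pi(u,x)\,du\prod_jx_j\lambda(x_j)\,dx_j,$$

with polynomials $\pi$ that do not depend on $\varphi$. Thus $\Lambda_p$ is a tempered distribution supported in $[0,\infty)$.

For fixed $b>0$, (8) vanishes at $\eta=b/n$ for all large $n\in\mathcal N$. These points accumulate at $0$, so $\Lambda_p(e^{-b\,\cdot})=0$ for all $p$ and $b$. By uniqueness of the Laplace transform, $\Lambda_p=0$. Testing against $\varphi\in C_c^\infty(0,\infty)$ gives $\partial_\eta^pH(0,y)=0$ for all $p$ and all $y>0$.

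By Step 2, $H\equiv0$. So (7) holds for real $z>\ell$, and hence for all $z$. $\square$

### 3.3 Rescaling at the origin

We shall need scales at which $\lambda$ has a nontrivial rescaled limit. They are supplied by the following form of the classical lemma on Pólya peaks; see Bingham et al. (1987, Section 2.5).

**Lemma 3.4.** *Let $N(a)=\int_0^ax^2\lambda(x)\,dx$. There are $\kappa\in[1,2]$ and a sequence $a_i\to0$ such that*

$$N(a_ix)\le N(a_i)\,x^\kappa e^{|\log x|/i},\qquad 0<x\le1/a_i. \tag{9}$$

*Proof.* Put $\kappa=\liminf_{a\downarrow0}\log N(a)/\log a$. Since $N(a)=o(a)$, we have $\kappa\ge1$. If $\kappa>2$, then $\int_{a/2}^a\lambda=O(a^\delta)$ for some $\delta>0$, contrary to (1).

The continuous function $h(t)=\log N(e^t)-\kappa t$ satisfies $\limsup_{t\to-\infty}h(t)/|t|=0$. Fix $i$. For $T<0$, let $t_T$ maximize $h(t)-|t-T|/i$ over $t\le0$. By the triangle inequality,

$$h(t)\le h(t_T)+|t-t_T|/i\qquad\text{for all }t\le0 .$$

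Let $T\to-\infty$ along a sequence with $h(T)=o(|T|)$. The inequality $h(t_T)-|t_T-T|/i\ge h(T)$ then forces $t_T\to-\infty$. Choose $T$ with $t_T<-i$, and set $a_i=e^{t_T}$. $\square$

## 4 Predictive characterizations for arbitrary statistics

### 4.1 Postulates at many sample sizes

By Proposition 2.1, any loss of sampling information is a linear relation among $1$ and the functions $\log I_{n,m}$. Our main result excludes such relations.

**Theorem 4.1.** *Suppose that $\lambda$ is not of power type, and let $M_0\ge1$. Then*

$$1,\ \log I_{n,1},\ \dots,\ \log I_{n,M_0}$$

*are linearly independent on $(0,r)$ for all $n\ge M_0$ outside a negligible set. For these $n$, different spectra supported in $\{1,\dots,M_0\}$ give different posteriors, whatever their numbers of features.*

*Proof.* The last assertion follows from the first by Proposition 2.1. We assume that the functions are dependent for a non-negligible set of $n$, and prove that $\lambda$ is of power type. By Lemma 3.2 we may take $\lambda$ analytic on $(0,r)$.

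*Step 1: relations at real sample sizes.* Put $q_m=F_{m+1}/F_m$. By (6),

$$q_m=m+D\log|F_m|,\qquad Dq_m=q_m(q_{m+1}-q_m-1). \tag{10}$$

Also by (6), the expression

$$Q_M=(F_1\cdots F_M)^{M+1}\det\big(D^{\,l}q_m\big)_{1\le l,m\le M}$$

is a homogeneous polynomial in $F_1,\dots,F_{2M+1}$, with coefficients independent of $(z,a)$. Set $Q_0=1$. The determinant is the Wronskian of $1,q_1,\dots,q_M$ in the variable $\log a$. For meromorphic functions, a Wronskian vanishes identically if and only if the functions are linearly dependent.

Applying $D$ to the assumed relations gives $Q_{M_0}(n,\cdot)=0$ for a non-negligible set of $n$. By Lemma 3.3, $Q_{M_0}\equiv0$. Let $M\ge1$ be the least index with $Q_M\equiv0$.

Choose $a_*$ such that the entire function $z\mapsto(Q_{M-1}F_1\cdots F_M)(z,a_*)$ is not identically zero. Call a real $z$ *good* if it is not a zero of this function. The other real $z$ form a discrete set. For good $z$, the functions $1,q_1,\dots,q_{M-1}$ are independent, while $1,q_1,\dots,q_M$ are dependent. Therefore

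$$q_M(z,\cdot)\in\operatorname{span}\{1,q_1(z,\cdot),\dots,q_{M-1}(z,\cdot)\}. \tag{11}$$

For the rest of the proof fix $n=M+1$, which need not be good. Since $Q_M(n,\cdot)=0$, there is $L\le M$ with

$$q_L(n,\cdot)\in\operatorname{span}\{1,q_1(n,\cdot),\dots,q_{L-1}(n,\cdot)\}. \tag{12}$$

If $L=1$, then $F_1(n,a)$ is a multiple of a power of $a$. So is $\lambda$, and we are done. We therefore assume $2\le L\le M$.

*Step 2: signs persist as $a$ increases.* We claim the following.

> $(*)$ Let $z$ be good and $1\le j\le M$. Suppose that $F_m(z,\cdot)$ has no zero in $(0,r)$ for $m<j$. If $F_j(z,a_0),\dots,F_M(z,a_0)$ are all positive, or all negative, then they keep that sign on $[a_0,r)$.

If not, let $a'>a_0$ be the first point at which one of them vanishes. By (6), $|a^mF_m|$ increases on $[a_0,a']$ for $j\le m<M$. So $F_1,\dots,F_{M-1}$ have no zero on this interval, and $q_1,\dots,q_{M-1}$ are bounded there. By (10) and (11), $D\log|F_M|$ is bounded on $[a_0,a')$. Hence $F_M(z,a')\ne0$ as well, a contradiction.

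*Step 3: the critical sample size.* Define

$$z^*(a)=\inf\{z_0:\ F_m(z,a)\ge0\text{ for all }z\ge z_0\text{ and all }m\le M\}\ \le\ M-1 .$$

For fixed $a$, the zeros of the functions $F_m(\cdot,a)$ are discrete. So a dense set of $z>z^*(a)$ are good and have $F_1(z,a),\dots,F_M(z,a)>0$. By $(*)$ with $j=1$ and continuity, $z^*$ is non-increasing. Put $\bar z=\lim_{a\downarrow0}z^*(a)$. Then

$$F_m(z,a)\ge0\qquad\text{for } z\ge\bar z,\ a\in(0,r),\ m\le M. \tag{13}$$

We show that $\bar z>-\infty$. Otherwise, (13) for $F_1$ at $z=0,-1,-2,\dots$ says that $a\lambda(a)$ and all its derivatives are nonnegative on $(0,r)$. By Bernstein's theorem (Widder, 1941, Chapter IV), such a function is a power series $\sum_lb_la^l$ with $b_l\ge0$. By (1), $b_0>0$. But then

$$F_1(z,a)=\sum_{l\ge0}\frac{b_l\,l!\,a^l}{\Gamma(z+l+1)}$$

is negative for $z=-3/2$ and small $a$, a contradiction.

Thus $z^*(a)$ is finite for small $a$. By continuity in $z$, for such $a$ we have

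$$(F_1\cdots F_M)\big(z^*(a),a\big)=0. \tag{14}$$

*Step 4: a limit at the origin.* With $a_i$ and $\kappa$ from Lemma 3.4, set

$$\lambda_i(x)=\frac{a_i^3\,\lambda(a_ix)}{N(a_i)},\qquad U_i(x)=\int_0^xu^2\lambda_i(u)\,du=\frac{N(a_ix)}{N(a_i)}.$$

The functions associated with $\lambda_i$ are

$$F^{(i)}_m(z,a)=\frac{a_i^2}{N(a_i)}F_m(z,a_ia),\qquad q_m^{(i)}(z,a)=q_m(z,a_ia).$$

We pass to subsequences without changing notation. By (9) and Helly's theorem, $U_i$ converges pointwise to a non-decreasing function $U$ with

$$U(1)=1,\qquad U(x)\le x^\kappa\quad(x>0). \tag{15}$$

Hence $x^2\lambda_i(x)\,dx$ converges vaguely on $[0,\infty)$ to a measure $\mu\neq0$ with no atom at $0$. Let $x_0$ be the smallest point of its support.

We next improve this convergence on $(x_0,\infty)$. For $2\le m\le M$, the functions $F_m^{(i)}(n,\cdot)$ converge locally uniformly there to positive limits, because the kernels $x^{m-2}(a-x)_+^{n-m}$ are continuous. The same holds for $F_2^{(i)}(n+1,\cdot)$, which by (5) is a lower bound for $F_1^{(i)}(n,\cdot)$. So at $z=n$ the vectors $(q_1^{(i)},\dots,q_{L-1}^{(i)})$ are bounded on compact subsets of $(x_0,\infty)$, uniformly in large $i$.

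By (10) and (12), these vectors solve one and the same autonomous polynomial system in the variable $\log a$. A subsequence therefore converges in $C^\infty_{\rm loc}(x_0,\infty)$ to a solution, which is analytic. In particular $q_2^{(i)}(n,\cdot)$ has an analytic limit in $C^\infty_{\rm loc}$; when $L=2$ this follows from (12). By (10), the same is true of $F_2^{(i)}(n,\cdot)$, and hence of

$$x^2\lambda_i(x)=\partial_x^{\,n-1}\big(x^nF_2^{(i)}(n,x)\big).$$

It now follows from (4) that, for $m\ge2$,

$$F_m^{(i)}(z,a)\longrightarrow G_m(z,a):=a^{-z}J^{z-m+1}(x^{m-2}\mu)(a),$$

locally uniformly on $\mathbb R\times(x_0,\infty)$, and that the $G_m$ are analytic.

For $m=1$, put $A_i=\int_0^1x\lambda_i(x)\,dx=1+\int_0^1U_i(x)x^{-2}dx$. We may assume that one of two cases holds.

* **(A)** The $A_i$ are bounded. Then $x\lambda_i(x)\,dx$ converges vaguely along a subsequence. So $F_1^{(i)}$ converges to an analytic function $G_1$, and (6) links $G_1$ to $G_2$.
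* **(B)** $A_i\to\infty$. By (9), this requires $\kappa=1$. Now $x\lambda_i(x)\,dx/A_i\to\delta_0$, and the densities tend to zero in $C^\infty_{\rm loc}(x_0,\infty)$. So $F_1^{(i)}/A_i$ converges to $G_1(z,a):=1/(a\Gamma(z))$.

In both cases the convergence is locally uniform, and $G_2,G_3,\dots$ satisfy (6). By (13), $G_1,\dots,G_M\ge0$ for $z\ge\bar z$.

*Step 5: identification of the limit.* For fixed $a>x_0$ we have $z^*(a_ia)\to\bar z$. So (14) gives $(G_1\cdots G_M)(\bar z,a)=0$ for all $a>x_0$. By analyticity, some factor $G_m(\bar z,\cdot)$ vanishes identically. Unless $m=1$ and we are in case (B), the recursion (6) yields

$$G_M(\bar z,\cdot)\equiv0. \tag{16}$$

In the remaining case, $1/\Gamma$ vanishes at $\bar z$ and is nonnegative to its right, so $\bar z=0$. Then (13) gives $(a^2\lambda(a))'=F_2(0,a)\ge0$, and therefore $U$ is convex. Since $\kappa=1$, (15) forces $U(x)=x$. So $\mu$ is Lebesgue measure and $G_2(0,\cdot)\equiv0$. Thus (16) holds in this case too.

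Lemma 3.1, applied to $x^{M-2}\mu$ with $\alpha_0=\bar z-M+1$, now gives

$$G_M(z,a)=\beta\,a^{-z}\,\frac{(a-x_0)^{z-\bar z-1}}{\Gamma(z-\bar z)},\qquad\beta>0. \tag{17}$$

*Step 6: return to $\lambda$.* Let $j=\max\{1,\lceil\bar z+1\rceil\}$, so that $j\le M$. Take any good $z\in(\bar z-1,\bar z)$ close enough to $\bar z$ that $z>m-1$ for all $1\le m<j$. For these $m$ we have $F_m(z,\cdot)>0$ on $(0,r)$.

We claim that for each $m$ with $j\le m\le M$ there is $c_m>0$ such that

$$G_m(z,a)\le-c_m\,a^{-1-\bar z}\qquad\text{for all large }a. \tag{18}$$

For $m=M$ this follows from (17), because $\Gamma(z-\bar z)<0$. If (18) holds for $m+1$, then (6) gives

$$\partial_a(a^mG_m)\le-c_{m+1}a^{m-2-\bar z}.$$

Since $m-2-\bar z\ge-1$, integration gives (18) for $m$. This argument omits only $m=1$ in case (B). There $j=1$ means $\bar z\le0$, while the nonnegativity of $G_1$ requires $\bar z\ge0$. So $\bar z=0$, and (18) is immediate from $G_1=1/(a\Gamma(z))$.

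Fix a large $a$. By (18), $F_j(z,a_ia),\dots,F_M(z,a_ia)$ are all negative for large $i$. Since $a_ia\to0$, claim $(*)$ shows that $F_M(z,\cdot)<0$ on the whole of $(0,r)$. Letting $z\uparrow\bar z$ through good values and comparing with (13), we obtain

$$F_M(\bar z,\cdot)\equiv0\quad\text{on }(0,r).$$

Finally, apply Lemma 3.1 to $x^M\lambda(x)\,dx$ on $[0,r)$, with $x_0=0$ and $\alpha_0=\bar z-M+1$. Taking $\alpha=0$ gives $\lambda(x)=Cx^{-2-\bar z}$ on $(0,r)$. $\square$

We can now list all the postulates that an SP prior can satisfy.

**Corollary 4.1.** *Let $S$ be any function on the set of all spectra.*

*(i) If $\lambda$ is of power type with $\sigma=0$, then $S$ is sufficient at every $n$.*

*(ii) If $\lambda$ is of power type with $\sigma\in(0,1)$, then $S$ is sufficient at every $n$ if and only if it determines the number of features.*

*(iii) For every other $\lambda$, $S$ is sufficient at every $n$ if and only if it determines the whole spectrum.*

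*In (ii) and (iii), a statistic that fails the stated condition is sufficient only on a negligible set of sample sizes.*

*Proof.* Under (3), condition (c) of Proposition 2.1 reads $\sigma\sum_m(k_m-k_m')=0$. This gives the assertions for (i) and (ii).

For (iii), an injective $S$ is trivially sufficient. Suppose instead that $S(\mathbf k)=S(\mathbf k')$ with $\mathbf k\ne\mathbf k'$. Choose $M_0$ such that both spectra are supported in $\{1,\dots,M_0\}$, and apply Theorem 4.1. $\square$

**Remark 4.1.** Taking $S$ constant, or equal to the number of features, recovers Theorems 4.1 and 4.2 of Camerlenghi and Favaro (2021) without their continuity and differentiability assumptions. Adding the largest frequency, finitely many counts $K_{n,m}$, or finitely many power sums of the frequencies to $K_n$ admits no new SP prior.

The statistic may also be allowed to change with $n$. Since spectra are discrete, we measure its size by counting values. We say that $S_n$ has *dimension at most $d$* if it takes $O(k^d)$ values on the spectra with at most $k$ features, with a constant that may depend on $n$. This covers every statistic $\sum_mt_n(m)K_{n,m}$ with $t_n(m)\in\mathbb Q^d$.

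**Corollary 4.2.** *Let $d\ge1$ be an integer. There are sufficient statistics of dimension at most $d$ on a non-negligible set of sample sizes if and only if $\lambda$ is of power type.*

*Proof.* If $\lambda$ is of power type, then $K_n$ is sufficient. Otherwise apply Theorem 4.1 with $M_0=d+1$. Outside a negligible set of $n$, a sufficient statistic must separate the $\binom{k+d+1}{d+1}$ spectra supported in $\{1,\dots,d+1\}$ with at most $k$ features. This number is not $O(k^d)$. $\square$

### 4.2 Postulates at one sample size

For the usual non-stable intensities, no information is lost at any sample size.

**Theorem 4.2.** *Suppose that one of the following holds:*

*(i) $\lambda$ does not agree almost everywhere on $(0,r)$ with a real analytic function;*

*(ii) $r=\infty$ and $\int_1^\infty s^p\lambda(s)\,ds<\infty$ for every $p$.*

*Then, for every $n$, different spectra give different posteriors.*

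*Proof.* Case (i) follows from Proposition 2.1 and Lemma 3.2.

For (ii), put

$$v_m(b)=b^{-m}F_m(n,1/b)=\frac1{(n-m)!}\int_0^{1/b}x^m(1-bx)^{n-m}\lambda(x)\,dx,\qquad 1\le m\le n. \tag{19}$$

By (6), $v_m'=-v_{m+1}$ for $m<n$. Each $v_m$ has a finite positive limit at $b=0$.

Suppose that two different spectra give the same posterior. Then $\lambda$ may be taken analytic, and $v_M=Cb^\gamma\prod_{m<M}v_m^{\gamma_m}$ for some $M\le n$. Letting $b\downarrow0$ gives $\gamma=0$. This excludes $M=1$, for which $\gamma=-1$.

So $(v_1,\dots,v_{M-1})$ solves an autonomous analytic system in the positive orthant for $b\ge0$, and it extends analytically across $b=0$. Hence so does $v_n=(-1)^{n-1}v_1^{(n-1)}$. However,

$$v_n(0)-v_n(b)=\int_{1/b}^\infty x^n\lambda(x)\,dx=O(b^p)\quad\text{for every }p.$$

Thus $v_n$ is constant near $0$, and $\lambda(x)=0$ for large $x$. By analyticity $\lambda\equiv0$, contrary to (1). $\square$

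**Remark 4.2.** Case (ii) includes the gamma, inverse Gaussian and generalized gamma intensities $Cs^{-1-\sigma}e^{-\tau s}$, $\tau>0$. For these, $s\lambda(s)$ is monotone. So when $r=\infty$, the predictive law of the single count $Y_{n+1}$ determines the entire observed spectrum.

Exceptional sample sizes do occur for heavier tails. The next result finds all of them for the statistic $(K_n,T_n)$.

**Theorem 4.3.** *Let $r=\infty$ and fix $n\ge3$. Then $(K_n,T_n)$ is sufficient at $n$ if and only if, almost everywhere,*

$$\lambda(s)=C\,s^{-1-\sigma}(1+\tau s)^{\sigma-1-n}, \tag{20}$$

*with $C>0$, $\sigma\in[0,1)$, $\tau\ge0$ and $(\sigma,\tau)\ne(0,0)$. In that case*

$$f_{\Psi_1\mid\mathbf Z_n}(a)\propto f_{\Psi_1}(a)\,e^{-\sum_{i=1}^n\phi_i(a)}\,a^{-\sigma K_n}(1+\tau a)^{\sigma K_n-T_n}.$$

*Proof.* Under (20), the substitution $u=(1+\tau a)s/(1+\tau as)$ gives

$$I_{n,m}(a)=C\,B(m-\sigma,n-m+1)\,a^{-\sigma}(1+\tau a)^{\sigma-m}.$$

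Sufficiency and the form of the posterior follow from (2).

Conversely, compare a sample having two features of frequencies $1$ and $3$ with a sample having two features of frequency $2$. In the notation (19), sufficiency gives $v_1v_3=c\,v_2^2$ for a constant $c$. Therefore $(v_1/v_2)'=c-1$. Since $v_1/v_2$ is positive on $(0,\infty)$, we have $c\ge1$.

If $c=1$, then $v_1$, and hence $v_n$, is proportional to $e^{-\theta b}$ for some $\theta>0$. This gives $\lambda(s)\propto s^{-n-2}e^{-\theta/s}$, contrary to (1).

If $c>1$, then $v_1\propto(b+\tau)^{-\alpha}$ with $\alpha=1/(c-1)$ and $\tau\ge0$. Hence

$$\int_0^ax^n\lambda(x)\,dx=v_n(1/a)\propto\Big(\frac a{1+\tau a}\Big)^{\alpha+n-1}.$$

Differentiation gives (20) with $\sigma=1-\alpha$, and (1) gives the range of the parameters. $\square$

**Remark 4.3.** For $\tau>0$, the intensity (20) determines $n$. So its prior satisfies the postulate at exactly one sample size $n\ge3$, and this size can be prescribed at will. The exceptional set in Theorem 4.1 can therefore be neither removed nor bounded independently of $\lambda$.

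## 5 Discussion and conclusions

The two known "sufficientness" postulates for SP priors are the only ones that can hold at all sample sizes and discard any information. Besides the sample size, an SP prior uses nothing, the number of distinct features, or the whole frequency spectrum. Anyone who wants an SP prior to learn about unseen features from the observed frequencies must, in general, keep all of them.

This rigidity comes from the scaling construction, and it fails for general features-sampling models. Consider the stable Beta process with discount $\sigma$ and concentration $c$, and reweight its law by the total mass $\tilde\mu(\mathbb W)$. Before the reweighting, the unseen part $\tilde\mu'$ is a posteriori independent of the observed weights, and a feature of frequency $m$ has posterior mean weight $(m-\sigma)/(n+c)$ (James, 2017). The reweighting therefore multiplies the posterior law of $\tilde\mu'$ by a density proportional to

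$$\tilde\mu'(\mathbb W)+\frac{T_n-\sigma K_n}{n+c}.$$

For this prior, $(K_n,T_n)$ is sufficient for new features at every sample size, while $K_n$ alone is not.

Some refinements are not settled here. In Theorem 4.1 the exceptional set may depend on the largest frequency $M_0$. For the intensities not covered by Theorem 4.2, we do not know whether one negligible set serves for all $M_0$. When $r<\infty$, we do not know whether the exceptional set is always finite. Finally, when $s\lambda(s)$ is not monotone, our results concern the law of the whole sequence of future discoveries, and the corresponding question for $Y_{n+1}$ alone is open.
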